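# A First-Order Barrier for Entropic Semi-Martingale Optimal Transport: Martingales with Hard Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic Semi-Martingale Optimal Transport (ESMOT) replaces the specific relative entropy of a diffusion by $h$ times the relative entropy of a chain with time step $h$. We determine the order of the resulting error in the martingale case, with a Brownian reference, hard marginal constraints and no other cost or constraint. Let $\mathcal V^h$ and $\mathcal V^0$ be the discrete and continuous values. For all marginals on $\mathbb R^d$ with finite second moments and $\mathcal V^0<\infty$, we prove the lower bound $\liminf_{h\to0}(\mathcal V^h-\mathcal V^0)/h\ge\frac14(\mathcal V^1-\mathcal V^0)$. The right-hand side is positive unless the target is a Gaussian convolution of the source. We also prove $0\le\mathcal V^h-\mathcal V^0\le h(2\mathcal K+4d)$, where $\mathcal K$ is the entropy of the target relative to the Gaussian with the same mean and covariance. The error is therefore infinite for every $h$, zero for every $h$, or of exact order $h$. Lognormal targets attain the upper bound up to a universal factor.

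**Keywords:** Semi-Martingale Optimal Transport, Specific Relative Entropy, Lower Bound, Parabolic Monge–Ampère Equation, Monotonicity Formula

### Notations

The time step is $h=1/N$ and $t_i=ih$. We write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment, $\le_c$ for the convex order, and $W$ for a standard Brownian motion. The marginals are $\rho_0,\rho_1\in\mathcal P_2$, and $m=\int|x|^2\,d(\rho_1-\rho_0)$.

Relative entropy is denoted by $\mathcal H$ and mutual information by $I$. The differential entropy is $\operatorname{Ent}(\mu)=-\int\mu\log\mu$, with value $-\infty$ if $\mu$ has no density. For $s>0$ we set
$$\operatorname{Ent}_s=\operatorname{Ent}-\tfrac d2\log(2\pi e s).$$
The conditional entropies $\operatorname{Ent}(Z'|Z)$ and $\operatorname{Ent}_s(Z'|Z)$ are averaged over $Z$. If $\gamma_\rho$ is the Gaussian with the mean and the (invertible) covariance of $\rho$, we set
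$$\mathcal K(\rho)=\mathcal H(\rho|\gamma_\rho)=\operatorname{Ent}(\gamma_\rho)-\operatorname{Ent}(\rho).$$

## 1 Introduction

Benamou, Chazareix, Hoffmann, Loeper and Vialard [1] proposed to solve transport problems with controlled volatility by a multi-marginal Sinkhorn algorithm. Their discretisation rests on the convergence of the scaled discrete relative entropy to Gantert's specific relative entropy [2]. They prove convergence of the values, without a rate, under bounds on the coefficients, a moment constraint and soft marginal penalties. Their experiments concern a different setting: the marginals are imposed exactly, the bounds and the moment constraint are dropped, and a large drift penalty stands in for a martingale constraint.

We ask how accurate the scheme can be in this second setting, with the martingale constraint imposed exactly and a Brownian reference. We assume only that the marginals have second moments and that the continuous value is finite.

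Section 3.1 states the results. Theorem 3 is a lower bound for each pair of marginals. It says that the error can be $o(h)$ only if $\rho_1$ is a Gaussian convolution of $\rho_0$, however smooth the data are. Theorem 4 says that the error is $O(h)$ whenever the discrete value is finite, with an explicit constant that is linear in the dimension.

The proof, in Section 3.2, compares the error with a third-order energy of the dual potential. In dimension one this energy is the expected quadratic variation of the logarithm of the optimal diffusion coefficient. A monotonicity formula bounds it by the entropy of the target. Section 4 gives examples, and the lemmas are proved in Appendix 5.

The closest earlier results prove convergence without a rate. Cohen and Dolinsky [3] and Dolinsky and Zhang [4] treat a fixed payoff, in the dual language of exponential hedging. For a Dirac source and a target of finite entropy, Cont [5, Theorem 2.6] shows that the least specific entropy along dyadic grids equals $\mathcal V^0$. Baradat, Benamou and Vialard [6] prove convergence for other discretisations of martingale transport. The estimate $O(h^{1/4})$ in [1, Lemma 7] concerns the sampling of one fixed smooth diffusion. We know of no earlier lower bound or rate for the problem with hard marginals.

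Several of our tools are borrowed. The third-order computation is the parabolic form of Calabi's [7]. Identity (12) is Perelman's $\mathcal F$-monotonicity [8] in real affine coordinates. The comparison of (10) with (13) is a Bochner identity for Hessian metrics, of the kind studied by Kolesnikov [9]. Lemma 8 adapts Cordero-Erausquin's transport proof of the logarithmic Sobolev inequality [10]. The martingale property of $\log\det a$ appears in [11, 5], and the Legendre symmetry in [5].

## 2 Background

### 2.1 ESMOT for martingales

We take $F=\iota_{\{0\}}(b)$ and $\bar a=\mathrm{Id}$ in the notation of [1]. Any constant $\bar a$ reduces to this case by a linear change of variables. The continuous problem is
$$\mathcal V^0=\inf\ \frac12\,\mathbb E\int_0^1(\operatorname{tr}a_t-d-\log\det a_t)\,dt,$$
over continuous martingales with $d\langle X\rangle_t=a_t\,dt$, $X_0\sim\rho_0$ and $X_1\sim\rho_1$. The factor $\frac12$ is that of [1, (6)]. By the Itô isometry,
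$$\mathcal V^0=\tfrac12(m-d-\ell),\qquad \ell:=\sup\ \mathbb E\int_0^1\log\det a_t\,dt. \tag{1}$$
If $\mathcal V^0<\infty$, the covariance of $\rho_1$ is invertible.

Let $\overline{\mathbb P}^h$ be the law on the grid of Brownian motion started from $\rho_0$. The discrete problem is
$$\mathcal V^h=\inf\ h\,\mathcal H(\mathbb P^h|\overline{\mathbb P}^h),$$
over laws of martingales $(X_{t_0},\dots,X_{t_N})$ with the same two marginals. Restricting to Markov chains does not change the value. The chain rule gives
$$h\,\mathcal H(\mathbb P^h|\overline{\mathbb P}^h)=\tfrac12(m-d)-h\sum_{i=0}^{N-1}\operatorname{Ent}_h(X_{t_{i+1}}|X_{t_0},\dots,X_{t_i}). \tag{2}$$
In particular, $\mathcal V^1$ is the value of the static problem with a single step.

We use repeatedly that $\operatorname{Ent}(Z'|Z)$ is upper semicontinuous under convergence in law with bounded second moments. Indeed, let $\lambda$ be the probability with density proportional to $e^{-|x|}$. Up to a constant, $\operatorname{Ent}(Z'|Z)$ equals $\mathbb E|Z'|-\mathcal H(\operatorname{Law}(Z,Z')\,|\operatorname{Law}(Z)\otimes\lambda)$, and $\mathcal H$ is jointly lower semicontinuous.

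### 2.2 Bass interpolation

Let $T$ be the Brenier map from $\mathcal N(0,\mathrm{Id})$ to $\mu\in\mathcal P_2$. The Bass martingale $M_t=\mathbb E[T(W_1)|W_t]$ satisfies $dM_t=\Gamma_t\,dW_t$, with $\Gamma_t$ symmetric and positive semidefinite.

**Proposition 1** ([5, Proposition 2.4]). *If $\operatorname{Ent}(\mu)>-\infty$, then $\mathbb E\int_0^1\log\det\Gamma_t\,dt\ge\operatorname{Ent}_1(\mu)$, with equality if and only if $\mu$ is Gaussian.*

Apply this to conditional laws and rescale time. Any square-integrable martingale pair $(Z,Z')$ is then joined, on an interval of length $s$, by a continuous martingale with
$$\frac12\,\mathbb E\int\log\det a_t\,dt\ \ge\ s\operatorname{Ent}_s(Z'|Z). \tag{3}$$
Interpolating every step of a chain in this way, (1) and (2) give $\mathcal V^h\ge\mathcal V^0$.

### 2.3 Smooth optimal diffusions

Let $\mathcal C$ be the set of smooth functions $\varphi$ with $D^2\varphi>0$ that equal $c|x|^2+c'$ outside a compact set, for some constants $c,c'$.

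**Proposition 2.** *For $\varphi\in\mathcal C$, the equation*
$$\partial_t\psi+\tfrac12\log\det D^2\psi=0,\qquad\psi(1,\cdot)=\varphi, \tag{4}$$
*has a smooth solution on $[0,1]\times\mathbb R^d$. Its Hessian lies between two positive multiples of $\mathrm{Id}$ and has bounded derivatives of all orders.*

After a dilation, [4, Proposition 3.3 and (3.5)–(3.6)] gives a solution with a Lipschitz Hessian satisfying the two-sided bound. Schauder estimates give the higher derivatives.

Set $G=D^2\psi$, $a=G^{-1}$ and $\mathcal L=\partial_t+\frac12a^{pq}\partial_{pq}$. Let $X^\varphi$ be the strong solution of $dX=a^{1/2}(t,X)\,dW$ with $X_0\sim\rho_0$. Differentiating (4) in $t$ gives $\mathcal L\log\det G=0$. Hence
$$\ell_\varphi:=\mathbb E\log\det a(t,X^\varphi_t)$$
does not depend on $t$.

For any square-integrable continuous martingale $Z$ with diffusion coefficient $a^Z$, Itô's formula and the inequality $\operatorname{tr}(a^ZG)\ge d+\log\det(a^ZG)$ give
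$$\mathbb E\,\psi(t,Z_t)-\mathbb E\,\psi(s,Z_s)\ \ge\ \frac12\,\mathbb E\int_s^t(d+\log\det a^Z_r)\,dr. \tag{5}$$
Equality holds for $Z=X^\varphi$.

Finally, let $A=D^3\psi$ and $|A|^2=a^{ii'}a^{jj'}a^{kk'}A_{ijk}A_{i'j'k'}$. We set
$$\mathcal A_\varphi(t)=\mathbb E\,|A|^2(t,X_t^\varphi),\qquad e_\varphi(t)=\operatorname{Ent}(X^\varphi_t),\qquad\delta_\varphi=\mathbb E\,\varphi(X_1^\varphi)-\int\varphi\,d\rho_1.$$

## 3 The exact order of the time discretisation

### 3.1 Lower and upper bounds

Our main result is the lower bound.

**Theorem 3** (First-order barrier). *Let $\rho_0,\rho_1\in\mathcal P_2$ with $\mathcal V^0<\infty$.*

*i) In $[0,+\infty]$,*
$$\liminf_{h\searrow0}\frac{\mathcal V^h-\mathcal V^0}h\ \ge\ \frac14\,\sup_{h=1/N}\frac{\mathcal V^h-\mathcal V^0}h\ \ge\ \frac14\,(\mathcal V^1-\mathcal V^0).$$

*ii) $\mathcal V^1=\mathcal V^0$ if and only if $\rho_1=\rho_0*\mathcal N(0,\Sigma)$ for some $\Sigma>0$. In that case $\mathcal V^h=\mathcal V^0$ for every $h$.*

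First order is reached without any smoothness.

**Theorem 4** (First-order convergence). *Let $\rho_0,\rho_1\in\mathcal P_2$ with $\mathcal V^0<\infty$ and $\mathcal K(\rho_1)<\infty$. For every $h=1/N$,*
$$0\le\mathcal V^h-\mathcal V^0\le h\,\big(2\,\mathcal K(\rho_1)+4d\big).$$
*The upper bound is met by sampling one minimiser of the continuous problem, the same for all $h$.*

If $\mathcal K(\rho_1)=\infty$, the last conditional entropy in (2) is $-\infty$. We therefore obtain a complete classification.

**Corollary 5.** *For $\rho_0,\rho_1\in\mathcal P_2$ with $\mathcal V^0<\infty$, exactly one of the following holds.*

*i) $\mathcal K(\rho_1)=\infty$, and $\mathcal V^h=\infty$ for every $h$.*

*ii) $\rho_1$ is the convolution of $\rho_0$ with a centred Gaussian, and $\mathcal V^h=\mathcal V^0$ for every $h$.*

*iii) There are $0<c\le C<\infty$ such that $ch\le\mathcal V^h-\mathcal V^0\le Ch$ for all small $h$.*

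**Remark 1.** These results do not cover a finite drift penalty, an additional volatility cost or a space-dependent reference. We do not prove that $(\mathcal V^h-\mathcal V^0)/h$ converges, or that the constant $\frac14$ is optimal.

### 3.2 Proof of the bounds

We state four lemmas and then assemble them. The first reduces general marginals to the smooth diffusions of Section 2.3.

**Lemma 6** (Approximation). *If $\mathcal V^0<\infty$, there are a minimiser $X^*$ of the continuous problem and functions $\varphi_j\in\mathcal C$ such that $\ell_{\varphi_j}\to\ell$, $\liminf_j\delta_{\varphi_j}\ge0$, and, for every $t\in[0,1]$,*
$$X_t^{\varphi_j}\to X^*_t\ \text{ in }L^2,\qquad\mathbb E\int_0^t\log\det a^*_r\,dr=t\,\ell.$$

The next three lemmas hold for every $\varphi\in\mathcal C$, with constants independent of $\varphi$.

**Lemma 7** (Monotonicity). *On $(0,1)$:*

*i) $\mathcal A_\varphi$ is nondecreasing and $\mathcal A_\varphi(t)\le4d/(1-t)$;*

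*ii) $e_\varphi'(t)\le d/(2t)$;*

*iii) $\mathcal A_\varphi+\frac{32}3e_\varphi'$ is nonincreasing.*

**Lemma 8** (Entropy of a transition). *For $0\le s<t\le1$,*
$$\operatorname{Ent}_{t-s}(X^\varphi_t|X^\varphi_s)\ \ge\ \frac{\ell_\varphi}2-\frac16\int_s^t\mathcal A_\varphi.$$

**Lemma 9** (Dual lower bound). *Let $\zeta:[0,1]\to[0,1]$ be smooth and vanish near $1$. There are $C,h_0>0$, depending only on $d$ and $\zeta$, such that for $h\le h_0$,*
$$\mathcal V^h\ \ge\ \tfrac12(m-d-\ell_\varphi)+\delta_\varphi+\frac h{24}\int_0^1\zeta\,\mathcal A_\varphi-Ch^{3/2}.$$

*Proofs.* Appendices 5.1 to 5.4. ∎

**Main steps of the proof.**

**Step 0: the limiting energy.** Take the sequence of Lemma 6 and write $X^j,\ell_j,\mathcal A_j,e_j$. By Lemma 7 i) and Helly's theorem, we may assume that $\mathcal A_j$ converges pointwise on $[0,1)$ to a function $\mathcal A_*$. The convergence is dominated on compact subsets. Set
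$$\mathcal E=\int_0^1\mathcal A_*\in[0,+\infty].$$

**Step 1: lower bound by the energy.** Apply Lemma 9 to $\varphi_j$. Let $j\to\infty$, then $h\to0$, then $\zeta\uparrow1$. This gives
$$\liminf_{h\searrow0}\frac{\mathcal V^h-\mathcal V^0}h\ge\frac{\mathcal E}{24}. \tag{6}$$

**Step 2: upper bound by the energy.** Each $X^j$ is Markov. Lemma 8 and upper semicontinuity therefore give, for $t_i<t<1$,
$$\operatorname{Ent}_{t-t_i}(X^*_t|X^*_{t_0},\dots,X^*_{t_i})\ge\frac\ell2-\frac16\int_{t_i}^t\mathcal A_*.$$
Upper semicontinuity extends this to $t=1$. Let $\mathbb P^{*,h}$ be the law of $X^*$ on the grid. Taking $t=t_{i+1}$ and summing in (2), we get
$$\mathcal V^h\le h\,\mathcal H(\mathbb P^{*,h}|\overline{\mathbb P}^h)\le\mathcal V^0+\frac h6\,\mathcal E\qquad\text{for every }h. \tag{7}$$
Inequalities (6) and (7) prove Theorem 3 i).

**Step 3: entropy of the intermediate marginals.** Assume $\mathcal K(\rho_1)<\infty$. We claim that
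$$\liminf_j e_j(t)\ge\operatorname{Ent}(\rho_1)-d\qquad\text{for }\tfrac12\le t<1. \tag{8}$$

Put $s=2t-1$, so that $1-s=2(t-s)$. Using independent randomness, draw $\widetilde X^j\sim\rho_1$ from $X_1^j$ through an optimal quadratic coupling. Then $(X_s^j,\widetilde X^j)\to(X_s^*,X_1^*)$ in $L^2$. The triple $(X^j_s,X^j_t,\widetilde X^j)$ is Markov, so $I(X^j_s;\widetilde X^j)\le I(X^j_s;X^j_t)$. This reads
$$e_j(t)\ \ge\ \operatorname{Ent}(\rho_1)+\operatorname{Ent}_{t-s}(X_t^j|X_s^j)-\operatorname{Ent}_{1-s}(\widetilde X^j|X_s^j)-\tfrac d2\log2.$$

By Lemmas 8 and 7 i), the first conditional entropy is at least $\frac12\ell_j-\frac23d\log2$.

For the second, replace $X^*$ on $[s,1]$ by the interpolation (3). The result is admissible, so $s\ell+2(1-s)\operatorname{Ent}_{1-s}(X^*_1|X^*_s)\le\ell$. Upper semicontinuity then gives
$$\limsup_j\operatorname{Ent}_{1-s}(\widetilde X^j|X_s^j)\le\tfrac12\ell.$$
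Since $\frac76\log2<1$, (8) follows.

**Step 4: the energy is bounded by the entropy.** Lemma 7 gives $\int_0^{1/2}\mathcal A_j\le4d\log2$ and, for $t\ge\frac12$,
$$\mathcal A_j(t)+\tfrac{32}3e_j'(t)\le\mathcal A_j(\tfrac12)+\tfrac{32}3e_j'(\tfrac12)\le\tfrac{56}3d.$$
Integrating,
$$\int_0^t\mathcal A_j\le\big(4\log2+\tfrac{28}3\big)d+\tfrac{32}3\big(e_j(\tfrac12)-e_j(t)\big).$$
The covariance of $X^*_{1/2}$ is at most that of $\rho_1$, so $\limsup_je_j(\frac12)\le\operatorname{Ent}(\gamma_{\rho_1})$. Let $j\to\infty$ using (8), and then $t\to1$. We obtain
$$\mathcal E\le(4\log2+20)\,d+\tfrac{32}3\,\mathcal K(\rho_1)\le24\,d+12\,\mathcal K(\rho_1).$$
With (7), this proves Theorem 4.

**Last step: the case of equality.** Suppose $\rho_1=\rho_0*\mathcal N(0,\Sigma)$. Every admissible martingale has $\mathbb E\int_0^1a_t\,dt=\Sigma$, so $\ell=\log\det\Sigma$ by Jensen's inequality. Sampling $X_0+\Sigma^{1/2}W$ gives $\mathcal V^h=\mathcal V^0$.

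Conversely, suppose $\mathcal V^1=\mathcal V^0$. The value $\mathcal V^1$ is attained, by compactness and semicontinuity. An optimal pair gives equality in (3), so its conditional laws are Gaussians $\mathcal N(x,\Sigma(x))$ by Proposition 1.

Put $Z_t=X_0+\Sigma(X_0)^{1/2}W_t$. The chain $(Z_0,Z_{1/2},Z_1)$ has cost $\mathcal V^0$ for $h=\frac12$. The Markov chain with the same consecutive pair laws is admissible and costs $\frac12I(Z_0;Z_1|Z_{1/2})$ less. Since $\mathcal V^{1/2}\ge\mathcal V^0$, this mutual information vanishes. Hence $\Sigma(Z_0)$ is almost surely a function of $Z_{1/2}$. Given $Z_0$, the variable $Z_{1/2}$ has a positive density, so $\Sigma(Z_0)$ is almost surely constant. This proves Theorem 3 ii). ∎

## 4 Examples

**Example 1** (Lognormal targets). Let $\theta\ge1$ and $\rho_0=\delta_{(1,\dots,1)}$. Let $\rho_1$ be the law of $d$ independent copies of $\exp(\sqrt\theta\,\xi-\theta/2)$, with $\xi$ standard normal. Then
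$$\frac{d\theta}{16}\ \le\ \liminf_{h\searrow0}\frac{\mathcal V^h-\mathcal V^0}h\ \le\ 2\,\mathcal K(\rho_1)+4d\ \le\ 6\,d\theta.$$
Thus Theorem 4 is sharp up to a universal factor, in every dimension and for arbitrarily large $\mathcal K(\rho_1)$.

To check this, put $S=(1-e^{-\theta})^{-1}$ and let each coordinate solve $dX=(S-t)^{-1/2}X\,dW$. The terminal law is $\rho_1$, and $\mathbb E\log\det a_t=-d\log S$ for all $t$. Hence $\ell\ge d\log(1-e^{-\theta})$. Also $\operatorname{Ent}_1(\rho_1)=\frac d2(\log\theta-\theta)$. By (1) and (2),
$$\mathcal V^1-\mathcal V^0=\frac\ell2-\operatorname{Ent}_1(\rho_1)\ge\frac d2\log\frac{e^\theta-1}\theta\ge\frac{d\theta}4.$$
On the other hand,
$$\mathcal K(\rho_1)=\frac d2\Big(\theta+\log\frac{e^\theta-1}\theta\Big)\le d\theta.$$
Theorems 3 and 4 give the claim.

**Example 2** (The other two cases). The first test case of [1] transports a Gaussian to a wider Gaussian with the same mean. In our setting it falls under Corollary 5 ii), so its value has no time discretisation error. Case i) occurs for $\rho_0=\delta_{1/2}$ and $\rho_1=\frac12(\delta_0+\delta_1)$, for which $\mathcal V^0<\infty$ by [12].

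## 5 Appendix

### 5.1 Proof of Lemma 6 [Approximation]

Fix $X_0\sim\rho_0$ and an independent $W$. Let $\mathcal U$ be the closed convex cone in $L^2(dt\otimes d\mathbb P)$ of positive semidefinite symmetric matrix processes that are progressive for the filtration of $(X_0,W)$. For $\sigma\in\mathcal U$ and an interval $J$, put
$$X[\sigma]=X_0+\int_0^\cdot\sigma\,dW,\qquad L_J(\sigma)=2\,\mathbb E\int_J\log\det\sigma_t\,dt.$$
The functional $L_J$ is concave. It is upper semicontinuous by Fatou's lemma, since $\log\det\sigma\le\operatorname{tr}\sigma$. It is therefore weakly upper semicontinuous.

**Choice of the potentials.** Let $\phi_0=|x|^2/2$. Let $\phi_1,\phi_2,\dots$ enumerate the mollifications of the functions $\max(\phi,|x|^2-R)$. Here $\phi$ is a finite maximum of rational affine functions, $R\in\mathbb N$, and the mollifier is even, compactly supported and of rational scale. These functions determine the convex order on $\mathcal P_2$.

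For $\theta\in(0,\infty)^{j+1}$, the function $\varphi^\theta=\sum_{k\le j}\theta_k\phi_k$ belongs to $\mathcal C$. Define
$$\Phi(\theta)=\min_{\sigma\in\mathcal U}\Big\{\mathbb E\,\varphi^\theta(X_1[\sigma])-\tfrac12L_{[0,1]}(\sigma)\Big\}-\int\varphi^\theta d\rho_1.$$
By (5), the minimum is attained at the volatility $\sigma^\theta$ of $X^{\varphi^\theta}$, and $\Phi\le-\ell/2$.

The expression in braces is $\theta_0$-strongly convex in $\sigma$, by the Itô isometry. Adding the strong convexity inequalities at $\theta$ and $\theta'$ gives
$$\theta_0\|\sigma^{\theta'}-\sigma^\theta\|^2\le C_\theta\,|\theta'-\theta|\,\big(1+\|\sigma^{\theta'}-\sigma^\theta\|^2\big).$$
So $\sigma^\theta$ is continuous in $\theta$. The concave function $\Phi$ thus has the continuous supergradient
$$g_k(\theta)=\mathbb E\,\phi_k(X_1[\sigma^\theta])-\int\phi_k\,d\rho_1,$$
and is differentiable.

The function $\Phi(\theta)+j^{-2}\sum_k(\log\theta_k-\theta_k)$ has a maximiser $\theta$. At this point $g_k=j^{-2}(1-1/\theta_k)$. Put $\varphi_j=\varphi^\theta$ and $\sigma^j=\sigma^\theta$. Then
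$$\mathbb E\,\phi_k(X_1^{\varphi_j})\le\int\phi_k\,d\rho_1+j^{-2}\quad(k\le j),\qquad\delta_{\varphi_j}=\theta\cdot g\ge-\frac{j+1}{j^2}.$$

**Passage to the limit.** The case $k=0$ bounds $\sigma^j$ in $L^2$, and hence bounds $\ell_{\varphi_j}$ above. Along a subsequence, $\sigma^j\rightharpoonup\sigma$ and $\ell_{\varphi_j}\to\ell_*$.

Let $Z$ be a continuous martingale with diffusion coefficient $a^Z$, with $Z_0\sim\rho_0$ and $\operatorname{Law}(Z_1)\le_c\rho_1$. By (5),
$$\mathbb E\int_0^1\log\det a^Z_t\,dt\le\liminf_j\,(\ell_{\varphi_j}-2\delta_{\varphi_j})\le\ell_*. \tag{9}$$
In particular $\ell\le\ell_*$, so $\ell_*$ is finite.

Put $X^*=X[\sigma]$. Weak lower semicontinuity of $\sigma\mapsto\mathbb E\phi_k(X_1[\sigma])$ gives $\nu:=\operatorname{Law}(X_1^*)\le_c\rho_1$. Since $L_J(\sigma^j)=|J|\,\ell_{\varphi_j}$, we have $L_J(\sigma)\ge|J|\,\ell_*$ for every interval $J$. By (9), all these inequalities are equalities.

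**The terminal law is $\rho_1$.** Suppose $\nu\ne\rho_1$. Strassen's theorem [13] gives a nontrivial martingale kernel from $\nu$ to $\rho_1$. For $\eta\in(0,1)$, define $\sigma'\in\mathcal U$ in two stages:

- on $[0,1-\eta]$, run an accelerated copy of $X^*$, driven by the rescaled Brownian motion;
- on $[1-\eta,1]$, run the Bass interpolation of the kernel.

Then $X_1[\sigma']\sim\rho_1$ and $L_{[0,1-\eta]}(\sigma')\ge(1-\eta)\ell_*$.

By convexity, (9) applies to $X[(\sigma+\sigma')/2]$. On $[0,1-\eta]$ we use concavity of $L$. On $[1-\eta,1]$ we use $\det(\sigma+\sigma')\ge(1+\operatorname{tr}\sigma'/\operatorname{tr}\sigma)\det\sigma$. This yields
$$\frac1\eta\,\mathbb E\int_{1-\eta}^1\log\Big(1+\frac{\operatorname{tr}\sigma'_t}{\operatorname{tr}\sigma_t}\Big)dt\le d\log2.$$
Consider the probability $\eta^{-1}dt\otimes d\mathbb P$ on the last interval. Under it, $\sqrt\eta\operatorname{tr}\sigma'$ has a law that is independent of $\eta$ and different from $\delta_0$, while the $L^2$ norm of $\sqrt\eta\operatorname{tr}\sigma$ tends to $0$. The left-hand side therefore tends to $+\infty$ as $\eta\to0$, a contradiction.

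Hence $\nu=\rho_1$, $\ell_*=\ell$, and $X^*$ is a minimiser. Finally, $X_1^{\varphi_j}\rightharpoonup X_1^*$ and $\limsup_j\mathbb E|X_1^{\varphi_j}|^2\le\mathbb E|X_1^*|^2$, so the convergence is strong. Conditioning gives it at every time $t$. ∎

### 5.2 Proof of Lemma 7 [Monotonicity]

We drop the index $\varphi$. The computations below hold for the diffusion started at any time $s$ from any law in $\mathcal P_2$.

For $t>s$, the density $p_t$ of $X_t$ is smooth, positive and bounded by $C_\varphi(t-s)^{-d/2}$ [14]. Malliavin's integration by parts formula [15] writes each $D^kp_t/p_t$ as the conditional expectation, given $X_t$, of a variable with moments of all orders. So $\log p_t$ and its derivatives lie in every $L^n(p_t)$, $n<\infty$, locally uniformly in $t>s$. This justifies the differentiations and integrations by parts.

Tensor norms and products are taken in the metric $G$, and repeated indices are summed. Pointwise identities are covariant under linear changes of variables, so we check them at a point where $G=\mathrm{Id}$. We write
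$$Q=D^4\psi,\qquad A_i=\partial_iG,\qquad B_{ij}=\operatorname{tr}(aA_iaA_j).$$

**Calabi's inequality.** Differentiating (4), we find at such a point
$$\partial_pa=-A_p,\qquad2\mathcal LG=B,\qquad2\mathcal La=B,$$
$$2\mathcal LA_{ijk}=A_{ipq}Q_{jkpq}+A_{jpq}Q_{ikpq}+A_{kpq}Q_{ijpq}-2\operatorname{tr}(A_iA_jA_k).$$
Let $P_{ijkl}=A_{ijn}A_{kln}$, let $\bar P$ be its symmetrisation, and put
$$\kappa=A_{ijk}\operatorname{tr}(A_iA_jA_k)=P_{ijkl}P_{ikjl}.$$
Then $|P|^2=|B|^2$ and $|\bar P|^2=\frac13(|B|^2+2\kappa)$. The Cauchy–Schwarz inequality gives $\kappa\le|B|^2$.

Apply the product rule to the five factors of $|A|^2$. With the gradient cross terms in the second bracket,
$$2\mathcal L|A|^2=\big[3|B|^2+6\langle Q,\bar P\rangle-4\kappa\big]+\big[6\kappa-12\langle Q,\bar P\rangle+2|Q|^2\big].$$
Completing the square,
$$\mathcal L|A|^2=\big|Q-\tfrac32\bar P\big|^2+\tfrac34|B|^2-\tfrac12\kappa\ \ge\ \tfrac14|B|^2.$$
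Since $\operatorname{tr}(aB)=|A|^2$, it follows that
$$\mathcal A'\ge\tfrac14\,\mathbb E|B|^2\ge\frac{\mathcal A^2}{4d}. \tag{10}$$
As $\mathcal A$ is finite up to $t=1$, this proves i). Starting the diffusion at a point also gives $|A|^2(t,x)\le4d/(1-t)$ everywhere.

**Two conjugate flows.** Let $q_t$ be the density of $\nabla\psi(t,X_t)$. Put $V=-\log p$, $U=-\log q$ and
$$z=\nabla V,\qquad w=(\nabla U)\circ\nabla\psi,\qquad\alpha=D^2V,\qquad\beta=G\,\big((D^2U)\circ\nabla\psi\big)\,G.$$
The change of variables formula reads $\log\det G=U\circ\nabla\psi-V$. Hence
$$\nabla\log\det G=Gw-z,\qquad D^2\log\det G=\beta-\alpha+w_kA_k. \tag{11}$$
The first identity gives $\partial_j(a^{ij}p)=-p\,w_i$. The Fokker–Planck equation thus becomes
$$\partial_tp+\tfrac12\operatorname{div}(p\,w)=0.$$

A dot denotes the derivative $\partial_t+\frac12w\cdot\nabla$ along this flow. By (4) and (11), the point $y=\nabla\psi(t,x)$ moves with $\dot y=\frac12z$. So $q$ is transported by $\frac12z$, and the triples $(x,V,w)$ and $(y,U,z)$ play symmetric roles. Their Jacobians are $D_xw=a\beta$ and $D_yz=\alpha a$.

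**Derivatives of the entropy.** Put $\mathcal F=\mathbb E[w\cdot z]$. Integrating by parts in $x$, and then in $y$,
$$\mathcal F=\mathbb E\operatorname{tr}(a\beta)=\mathbb E\operatorname{tr}(a\alpha).$$
From $\dot V=\frac12\operatorname{div}w$ we get $e'=\frac12\mathcal F$ and $\dot z_i=\frac12(\partial_j\partial_iw_j-z_j\partial_iw_j)$. One more integration by parts gives
$$\mathbb E[w\cdot\dot z]=-\tfrac12\,\mathbb E[\partial_jw_i\,\partial_iw_j]=-\tfrac12\,\mathbb E|\beta|^2.$$
By symmetry, $\mathbb E[z\cdot\dot w]=-\frac12\mathbb E|\alpha|^2$. Therefore
$$\mathcal F'=-\tfrac12\,\mathbb E\big(|\alpha|^2+|\beta|^2\big)\le-\mathcal F^2/d. \tag{12}$$
This implies $\mathcal F(t)\le d/(t-s)$, which proves ii).

**A second formula for $\mathcal A'$.** Put $S=\frac12(\alpha-\beta)$. By (4) and (11),
$$\dot G=S,\qquad\dot A_{ijk}=\partial_kS_{ij}-\tfrac12A_{ijl}\,\partial_kw_l.$$
Raising indices with $a$, we obtain
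$$\mathcal A'=\mathbb E\big[-3\langle S,B\rangle-\langle\beta,B\rangle+2A^{ijk}\partial_kS_{ij}\big].$$

At a point where $G=\mathrm{Id}$, we have $\partial_l\log\det G=A_{lkk}$ and $\partial_{ij}\log\det G=Q_{ijkk}-B_{ij}$. With (11), this gives
$$p^{-1}\partial_k(pA^{ijk})=Q_{ijkk}-2B_{ij}-(A_{lkk}+z_l)A_{ijl}=-2S_{ij}-B_{ij}.$$
Integrating the last term of $\mathcal A'$ by parts,
$$\mathcal A'=\mathbb E\Big[|\alpha-\beta|^2-\tfrac12\langle\alpha+\beta,B\rangle\Big]. \tag{13}$$

**Conclusion.** Young's inequality, (12) and (10) give
$$\mathcal A'\le\mathbb E\Big[|\alpha-\beta|^2+|\alpha+\beta|^2+\tfrac1{16}|B|^2\Big]\le-4\mathcal F'+\tfrac14\mathcal A'.$$
Thus $\mathcal A'\le-\frac{16}3\mathcal F'=-\frac{32}3e''$, which is iii). ∎

### 5.3 Proof of Lemma 8 [Entropy of a transition]

Start the diffusion at $(s,x)$ and keep the notation of Appendix 5.2. Put $r=t-s$, $\sigma=a^{1/2}(t,\cdot)$ and
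$$n(t)=\operatorname{Ent}_r(X_t)-\tfrac12\log\det a(s,x).$$
Then $n'=\frac12(\mathcal F-d/r)$. Also $\mathbb E\log\det\sigma=\frac12\log\det a(s,x)$, because $\log\det a$ is a martingale along $X$.

**Transport to the Gaussian.** Let $\nabla\phi$ be the Brenier map from $p_t$ to $\mathcal N(0,\mathrm{Id})$, and let $D^2\phi$ be the Alexandrov Hessian. The Jacobian equation holds almost everywhere [16, Theorem 4.4]. The matrix $\sigma D^2\phi$ has nonnegative eigenvalues, so
$$-n=\mathbb E\log\det(\sqrt r\,\sigma D^2\phi)\le\sqrt r\;\mathbb E\operatorname{tr}(\sigma D^2\phi)-d.$$

Put $\xi_k=\sigma_{ik}\partial_iV-\partial_i\sigma_{ik}$. The Alexandrov Hessian is dominated by the distributional one. Integrating by parts with a cutoff therefore gives $\mathbb E\operatorname{tr}(\sigma D^2\phi)\le\mathbb E[\nabla\phi\cdot\xi]$. Since $\nabla\phi(X_t)$ is standard Gaussian, Young's inequality yields
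$$-n\le\frac r2\sum_k\mathbb E\,\xi_k^2-\frac d2. \tag{14}$$

**The right-hand side.** For a vector field $v$, two integrations by parts give
$$\mathbb E(v\cdot\nabla V-\operatorname{div}v)^2=\mathbb E\big[\alpha(v,v)+\partial_jv_i\,\partial_iv_j\big].$$
Summing over the columns of $\sigma$,
$$\sum_k\mathbb E\,\xi_k^2=\mathcal F+\mathbb E[\partial_j\sigma_{ik}\,\partial_i\sigma_{jk}].$$

At a given point, choose an orthonormal basis in which $G=\operatorname{diag}(\lambda_i^2)$. Then $\partial_j\sigma_{ik}=-A_{ijk}/\big(\lambda_i\lambda_k(\lambda_i+\lambda_k)\big)$, and
$$\partial_j\sigma_{ik}\,\partial_i\sigma_{jk}=\sum_{i,j,k}\frac{A_{ijk}^2}{\lambda_i^2\lambda_j^2\lambda_k^2}\cdot\frac{\lambda_i\lambda_j}{(\lambda_i+\lambda_k)(\lambda_j+\lambda_k)}.$$
The three cyclic permutations of the last factor add up to
$$1-\frac{2\lambda_i\lambda_j\lambda_k}{(\lambda_i+\lambda_j)(\lambda_j+\lambda_k)(\lambda_k+\lambda_i)}\le1.$$
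As $A$ is symmetric, we conclude that $\sum_k\mathbb E\,\xi_k^2\le\mathcal F+\frac13\mathcal A$.

**Integration in time.** Inequality (14) now reads $(rn)'\ge-\frac r6\mathcal A$. The bound $p_t\le C_\varphi r^{-d/2}$ gives $\liminf_{r\to0}rn\ge0$. Hence
$$n(t)\ge-\frac16\int_s^t\frac{u-s}{t-s}\,\mathcal A(u)\,du\ge-\frac16\int_s^t\mathcal A.$$
Averaging over $x$ with the law of $X_s^\varphi$ proves the lemma. ∎

### 5.4 Proof of Lemma 9 [Dual lower bound]

Let $\zeta$ vanish on $[T,1]$, with $T<1$. All constants below depend only on $d$, $\zeta$ and the order of differentiation.

**Uniform local regularity.** Fix $t\le T$ and $x$. Make a linear change of variables such that $G(t,x)=\mathrm{Id}$; this only adds a constant to (4). Let $\mathcal Q_r=[t,t+r^2]\times B(x,r)$, with $r^2\le(1-T)/2$.

Suppose that $\frac12\mathrm{Id}\le G\le2\,\mathrm{Id}$ on $\mathcal Q_r$. The pointwise bound on $|A|$ from Appendix 5.2 then bounds $\nabla G$ and $\nabla\log\det G$ there. Test the equation $\partial_tG=-\frac12D^2\log\det G$ against a smooth probability density of width $r$. The resulting average of $G$ has time derivative $O(1/r)$. Hence $|G-\mathrm{Id}|\le Cr$ on $\mathcal Q_r$.

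By continuity in $r$, the two-sided bound on $G$ holds up to a fixed radius $r_0$. The same averaging at smaller scales shows that $G$ is $\frac12$-Hölder in time on $\mathcal Q_{r_0/2}$.

The functions $\partial_k\psi-\partial_k\psi(t,x)$ are bounded on this cylinder and solve $\mathcal Lu=0$. Iterated interior Schauder estimates [14] then bound all derivatives of $G$ on a smaller fixed cylinder $\mathcal Q_{r_1}$. These estimates hold up to its initial time $t$, because the equation is backward.

**The corrector.** Define
$$\chi(t,x)=\frac1{24}\,\mathbb E_{t,x}\int_t^1\zeta(u)\,|A|^2(u,X_u)\,du.$$
Then $\mathcal L\chi=-\zeta|A|^2/24$, $0\le\chi\le C$, and $\chi=0$ for $t\ge T$. After decreasing $r_1$, interior estimates bound the derivatives of $\chi$ on the normalised cylinders. In particular $-CG\le D^2\chi\le CG$ everywhere. So
$$f=\psi+h\chi$$
is convex in $x$ for small $h$.

**One step.** We claim that for every grid time $t<1$ and every $\mu\in\mathcal P_2$ with mean $x$,
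$$\int f(t+h,\cdot)\,d\mu-h\operatorname{Ent}_h(\mu)-\frac{dh}2\ \ge\ f(t,x)-Ch^{5/2}. \tag{15}$$
For $t\ge T$, this follows from (3) and (5), with no error term.

Let $t<T$ and $g=f(t+h,\cdot)$. For any $y\in\mathbb R^d$, the Gibbs variational principle bounds the left-hand side of (15) below by
$$-h\log\int\exp\Big(-\frac{g(x+v)-y\cdot v}h\Big)\frac{dv}{(2\pi h)^{d/2}}. \tag{16}$$

Pass to coordinates in which $D^2g(x)=\mathrm{Id}$. The Jacobian contributes $\frac h2\log\det D^2g(x)$, computed in the original coordinates. Put $v=\sqrt h\,\xi$ and choose $y_i=g_i+\frac h2g_{ikk}$, where subscripts denote derivatives at $x$. For $|\xi|\le h^{-1/10}$, the exponent equals
$$-\frac{g(x)}h-\frac{|\xi|^2}2-\frac{\sqrt h}6\big(g_{ijk}\xi_i\xi_j\xi_k-3g_{ikk}\xi_i\big)-\frac h{24}g_{ijkl}\xi_i\xi_j\xi_k\xi_l+O(h^{3/2}|\xi|^5).$$
Outside this ball, convexity of $g$ bounds the exponent by $-g(x)/h-\frac14h^{-1/10}|\xi|$. The relative contribution of that region is smaller than any power of $h$.

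Under the standard Gaussian, the cubic bracket has mean zero and variance $6\sum g_{ijk}^2$. The quartic form has mean $3g_{iikk}$. Also $g=\psi+h\chi$. Evaluating all terms at $(t+h,x)$, the quantity (16) is therefore
$$f+\frac h2\log\det G+h^2\Big(\frac12\operatorname{tr}(aD^2\chi)+\frac18a^{ij}a^{kl}Q_{ijkl}-\frac1{12}|A|^2\Big)+O(h^{5/2}).$$

On the other hand, (4) gives $\partial_t^2\psi=\frac14(a^{ij}a^{kl}Q_{ijkl}-|A|^2)$. Taylor's formula in time, around the same point, gives
$$f(t,x)=f+\frac h2\log\det G+h^2\Big(-\partial_t\chi+\frac18a^{ij}a^{kl}Q_{ijkl}-\frac18|A|^2\Big)+O(h^3).$$
The fourth derivatives cancel in the difference, which is
$$h^2\Big(\mathcal L\chi+\frac{|A|^2}{24}\Big)+O(h^{5/2})=\frac{h^2}{24}(1-\zeta)|A|^2+O(h^{5/2})\ge-Ch^{5/2}.$$
This proves (15).

**Summation.** Apply (15) to the conditional laws of an admissible discrete martingale, take expectations and sum over the $N$ steps. By (2),
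$$\mathcal V^h\ge\frac m2+\int\big(\psi+h\chi\big)(0,\cdot)\,d\rho_0-\int\varphi\,d\rho_1-Ch^{3/2}.$$
The equality case of (5) gives $\int\psi(0,\cdot)\,d\rho_0=\mathbb E\,\varphi(X_1^\varphi)-\frac12(d+\ell_\varphi)$. By definition, $\int\chi(0,\cdot)\,d\rho_0=\frac1{24}\int_0^1\zeta\mathcal A_\varphi$. The lemma follows. ∎
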